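\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theoremintro}{Theorem}
\renewcommand{\thetheoremintro}{\Alph{theoremintro}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{\sc Remark}
\newtheorem{example}{\sc Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title[Shapley's aggregation problem]{Shapley's aggregation problem for monotone games: \\ values and concave solution concepts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shapley asked how far the predictions of a solution concept depend on whether a committee is modelled as one player or through its members. We call a solution concept robust if it is stable under both the aggregation and the disaggregation of committees. We work with normalized monotone games, and with anonymous solution concepts that divide the total worth into non-negative shares. First, we classify the robust single-valued solutions on strictly monotone games. They follow a logarithmic formula for two players, they are arbitrary on prime games, and they can be chosen continuous. Our main result concerns robust set-valued solutions that have a closed convex graph and are non-empty on the $2$-player dictator and bargaining games. Such a solution either allows every allocation as soon as it allows one, or is contained in the core. In the second case it equals the core on belief functions, on all convex games if it is non-empty on them, and everywhere if it is non-empty on all balanced games. No individual or collective rationality is assumed. Finally, if arbitrary groups of players may be merged, then a robust solution with closed graph is contained in the core, is contained in the anticore, or does not depend on the game wherever it is non-empty.
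\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section*{Introduction}

\subsection*{The aggregation problem}
The players of a cooperative game are often firms, parties or countries, and each of them is governed by a game of its own. A modeller may keep such a committee as a single player, or may replace it by its members. In 1963, Shapley asked how well a given solution concept withstands this choice, and he called this the \emph{aggregation problem} \cite{Sha63}.

\medskip

Laplace Mermoud and Roca i Lucio gave the problem an algebraic setting in \cite{LR26}. Building on the compositions of Shapley and Owen \cite{Sha64, Owe64}, they showed that games form an operad, in which $\alpha \circ_i \beta$ is the game $\alpha$ with the player $i$ replaced by a committee playing $\beta$. As a linear operad, it is generated by two $2$-player games, the dictator game $d$ and the bargaining game $u$. Allocations can be composed too: $x \otimes_i y$ divides the share $x_i$ according to $y$.

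\medskip

We consider normalized monotone games, which we call \emph{capacities}. A \emph{solution concept} $\sigma$ assigns to each capacity a possibly empty set of non-negative allocations of total $1$, without regard to the names of the players. We call it \emph{robust} if it satisfies the following two conditions.
\begin{enumerate}
\item[(A)] A solution of $\alpha \circ_i \beta$ gives a solution of $\alpha$ when the shares of the members of the committee are added up.
\item[(D)] If $x$ is a solution of $\alpha$ and $y$ is a solution of $\beta$, then $x \otimes_i y$ is a solution of $\alpha \circ_i \beta$.
\end{enumerate}

The problem has mostly been studied one solution concept at a time. See \cite{Sha64, Tal18} for stable sets, \cite{Meg74} for the nucleolus, and \cite{Owe64, LR26} for the core, which is robust. The Shapley value is not robust. On the axiomatic side, composition properties have been used to characterize the Banzhaf index \cite{Owe78, DEH05, Hai19}; these results assume a form of linearity, and the index is not efficient. Knudsen and {\O}sterdal \cite{KO12} study which single-valued rules can be manipulated by merging or splitting players. Our goal is to start from robustness and to find out which solution concepts it allows.

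\subsection*{Robust values}
A \emph{value} is a single-valued solution concept. A robust value is the same thing as a morphism of operads from games to allocations. The $3$-player unanimity game shows that there is none on the class of all capacities. This obstruction disappears on the open and dense class of strictly monotone capacities. Call such a game \emph{prime} if it has at least three players and is not a composite of two smaller games.

\begin{theoremintro}[Theorem \ref{thm: values}]\label{intro: values}
On strictly monotone capacities, the following holds.
\begin{enumerate}
\item Every value satisfying \textup{(A)} divides a non-additive $2$-player game $v$ in the ratio
\[
\log \frac{1 - v(\{1\})}{v(\{2\})} \; : \; \log \frac{1 - v(\{2\})}{v(\{1\})}~.
\]
\item Every anonymous choice of allocations for the prime games extends to exactly one robust value.
\item There is a continuous robust value, and it can be chosen to lie in the core whenever the game is convex.
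\end{enumerate}
\end{theoremintro}

So an efficient, anonymous and continuous value can be exactly compatible with composition. However, it cannot split the surplus of every $2$-player game equally, and it cannot be semi-algebraic.

\subsection*{Concave solution concepts}
Theorem \ref{intro: values} shows that composition alone leaves a value free on the prime games. One standard axiom removes this freedom, even for set-valued solutions. We call $\sigma$ \emph{closed} if its graph is closed, and \emph{concave} if its graph is convex. Concavity says that solving each outcome of a lottery over games solves the average game. It is the normalized form of superadditivity, and it holds for the core, the $\varepsilon$-cores and the Shapley value. Here is our main result.

\begin{theoremintro}[Theorem \ref{thm: main}]\label{intro: main}
Let $\sigma$ be a closed, concave and robust solution concept on capacities, which is non-empty on the two games $d$ and $u$. Then either $\sigma$ allows all allocations in every game where it allows one, or $\sigma(v)$ is contained in the core of $v$ for every $v$. In the second case:
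\begin{enumerate}
\item $\sigma$ equals the core on belief functions;
\item if $\sigma$ is non-empty on all convex capacities, then it equals the core on them;
\item if $\sigma$ is non-empty on all balanced capacities, then it is the core.
\end{enumerate}
\end{theoremintro}

None of the hypotheses compares what a player or a coalition receives with its worth. The inequalities of the core are a consequence of robustness. By contrast, Peleg's characterization of the core \cite{Pel86} combines superadditivity with individual rationality and a reduced game property. A version of Theorem \ref{intro: main} for arbitrary games and payoffs of any sign is given in Corollary \ref{cor: all games}.

\subsection*{Arbitrary mergers}
Condition (A) only concerns groups of players that act as a committee. If it is required of every group, then the assumptions of concavity and of non-emptiness can be dropped.

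\begin{theoremintro}[Theorem \ref{thm: trichotomy}]\label{intro: trichotomy}
A closed and robust solution concept on capacities that is stable under arbitrary mergers is contained in the core, or is contained in the anticore, or makes the same prediction in all games on a given player set where it makes one.
\end{theoremintro}

We do not classify the set-valued robust solution concepts that are neither concave nor stable under mergers. The Weber set is one of them.

\subsection*{Methods}
The key step towards Theorem \ref{intro: main} is Theorem \ref{thm: mergers}, which derives the mergers we need from the aggregation of committees. We replace each player by a random unanimous committee, whose size has a law that is almost invariant under multiplication. The average game is then almost a composite, and a small correction makes it an exact one.

\medskip

Once mergers are available, any violation of a core inequality can be amplified until a dictator receives nothing. This is the series-parallel amplification of Moore and Shannon \cite{MS56}, applied to a game and to its solution at the same time. To reach every point of the core, we combine the submodular coupling of B\'erczi, Geh\'er, Imolay, Lov\'asz, Maga and Schwarcz \cite{BGI25} with the law of large numbers.

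\medskip

Theorem \ref{intro: values} rests on the structure of overlapping committees, versions of which appear in \cite{BE65, Sha67, Gor68, Meg75}. It also uses the argument, familiar from claims problems \cite{ONe82}, that invariance under merging forces proportionality. Dividing a product in proportion to logarithms is classical in the theory of index numbers \cite{Var76}.

\section{Recollections on compound games and on solution concepts}

In this section, we fix the notation, recall the composition of games, and define the properties of solution concepts that we study. We refer to \cite{Gra16} for the standard facts on set functions.

\subsection{Games and capacities}
A \emph{game} on a finite non-empty set $N$ is a function $v: 2^N \to \R$ with $v(\emptyset) = 0$. A vector $x \in \R^N$ is identified with the additive game $x(S) = \sum_{i \in S} x_i$. We write $\Delta(N)$ for the simplex of non-negative vectors with $x(N) = 1$, and $e_i$ for its vertices.

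\begin{definition}[Capacity]
A \emph{capacity} is a monotone game with $v(N) = 1$. It is \emph{strict} if $v(S) < v(T)$ whenever $S \subsetneq T$. We denote these two sets of games by $\K(N)$ and $\K^\circ(N)$.
\end{definition}

For $T \neq \emptyset$, the \emph{unanimity game} $u_T$ is worth $1$ on the supersets of $T$ and $0$ elsewhere. On the player set $\{1,2\}$, we write $d = u_{\{1\}}$ and $u = u_{\{1,2\}}$. Every game has a unique expansion $v = \sum_{T \neq \emptyset} \mu^v(T) u_T$. Its \emph{multilinear extension} \cite{Owe72} is the polynomial
\[
f_v(p) = \sum_{T \neq \emptyset} \mu^v(T) \prod_{i \in T} p_i~.
\]
For $p \in [0,1]^N$, this is the expected worth of a coalition that contains each player $i$ independently with probability $p_i$. For disjoint coalitions $K$ and $S$, we set
\[
\partial_K v(S) = \sum_{J \subseteq K} (-1)^{|K \setminus J|} v(S \cup J)~.
\]
On $[0,1]^N$, the partial derivative $\partial_K f_v$ is an average of these numbers. A capacity is \emph{convex} if $\partial_K v \geq 0$ whenever $|K| = 2$. It is a \emph{belief function} if $\partial_K v \geq 0$ for all $K$, or equivalently if $\mu^v \geq 0$.

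\medskip

The \emph{core} $C(v)$ is the set of vectors $x$ with $x(N) = v(N)$ and $x(S) \geq v(S)$ for all $S$. The \emph{anticore} is defined by the opposite inequalities. A game is \emph{balanced} if its core is non-empty. Each order on $N$ defines a \emph{marginal vector}, which pays every player its contribution to its predecessors. The convex hull of these vectors is the \emph{Weber set} $W(v)$. We will use Shapley's theorem that $C(v) = W(v)$ when $v$ is convex \cite{Sha71}.

\subsection{Composition and mergers}
Let $\alpha \in \K(A)$ and $\beta \in \K(B)$ have disjoint player sets, and let $i \in A$. Their \emph{partial composition} is the game on $(A \setminus \{i\}) \cup B$ given by
\begin{equation}\label{eq: composition}
(\alpha \circ_i \beta)(S \cup T) = \alpha(S) + \partial_i \alpha(S) \beta(T)~, \qquad S \subseteq A \setminus \{i\}, \quad T \subseteq B~.
\end{equation}
For $x \in \Delta(A)$ and $y \in \Delta(B)$, the vector $x \otimes_i y$ pays $x_a$ to $a \in A \setminus \{i\}$ and $x_i y_b$ to $b \in B$.

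\medskip

These operations make $\K$ and $\Delta$ into operads \cite[Sections 2 and 4]{LR26}. In particular, nested compositions are associative, and compositions at distinct players commute. Formula \eqref{eq: composition} shows that $\K^\circ$ is a suboperad. Composing at every player gives Owen's total composition
\[
\alpha[(\beta_a)_{a \in A}](S) = f_\alpha\big((\beta_a(S \cap B_a))_{a \in A}\big)~.
\]

\begin{definition}[Merger]
Let $\pi: N \to A$ be a surjection. The \emph{merger} of a game $v$ along $\pi$ is the game $\pi_* v(S) = v(\pi^{-1}(S))$ on $A$. The same notation applies to vectors.
\end{definition}

The map that collapses $B$ to $i$ sends $\alpha \circ_i \beta$ to $\alpha$, and $x \otimes_i y$ to $x$.

\subsection{Robust solution concepts}

\begin{definition}[Solution concept]
A \emph{solution concept} $\sigma$ assigns to each $v \in \K(N)$ a set $\sigma(v) \subseteq \Delta(N)$. It is required to be \emph{anonymous}, that is, to commute with bijections of player sets. It is \emph{closed}, respectively \emph{concave}, if its graph in $\K(N) \times \Delta(N)$ is closed, respectively convex, for every $N$. It is a \emph{value} if each $\sigma(v)$ is a single point. We use the same terms on $\K^\circ$.
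\end{definition}

\begin{definition}[Robustness]
A solution concept is \emph{robust} if, for all $\alpha$, $\beta$ and $i$,
\[
\text{(A)} \quad \pi_* \sigma(\alpha \circ_i \beta) \subseteq \sigma(\alpha)~, \qquad \qquad \text{(D)} \quad \sigma(\alpha) \otimes_i \sigma(\beta) \subseteq \sigma(\alpha \circ_i \beta)~,
\]
where $\pi$ collapses $B$ to $i$. It is \emph{stable under mergers} if $\pi_* \sigma(v) \subseteq \sigma(\pi_* v)$ for every $v$ and every surjection $\pi$.
\end{definition}

By iteration, (A) and (D) also hold for total compositions.

\begin{definition}[Vacuous solution concept]
A solution concept is \emph{vacuous} if $\sigma(v) = \sigma(w)$ whenever $v$ and $w$ have the same players and both sets are non-empty.
\end{definition}

The next statement collects the two basic examples. Condition (D) for the core and for marginal vectors is already in \cite{Owe64, LR26}.

\begin{proposition}\label{prop: examples}
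The core and the Weber set are closed, robust and not vacuous. The core is also concave and stable under mergers.
\end{proposition}

\begin{proof}
Only (D) for the core and the robustness of $W$ need an argument. Let $x \in C(\alpha)$ and $y \in C(\beta)$. With $S$ and $T$ as in \eqref{eq: composition},
\[
(1 - \beta(T)) \alpha(S) + \beta(T) \alpha(S \cup \{i\}) \leq x(S) + x_i \beta(T) \leq x(S) + x_i y(T)~,
\]
so $x \otimes_i y \in C(\alpha \circ_i \beta)$.

\medskip

If $x$ and $y$ are marginal vectors, then $x \otimes_i y$ is the marginal vector of the order that lists $B$ consecutively in the place of $i$. This gives (D) for $W$. Now take any order of the players of $\alpha \circ_i \beta$, with marginal vector $z$. Let $y$ be the marginal vector of $\beta$ for the induced order. For $b \in B$, let $x^b$ be the marginal vector of $\alpha$ for the order in which $i$ takes the place of $b$. By \eqref{eq: composition}, we have $\pi_* z = \sum_b y_b x^b$, which gives (A).
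\end{proof}

\begin{example}
It is well known that no value on $\K$ satisfies (A). The game $u \circ_1 u$ is the $3$-player unanimity game. By anonymity, the committee receives $2/3$ in this game and $1/2$ in $u$.
\end{example}

\begin{example}
The compatibility of the kernel and of the bargaining set with composition is left open in \cite{LR26}. Neither satisfies (D). Let $\beta$ be the $3$-player majority game. Equal division lies in the kernels of $u$ and of $\beta$. The composite allocation for $u \circ_2 \beta$ is $(\frac12, \frac16, \frac16, \frac16)$. The first player can object against the last one through the first three players, who are worth $1$ and receive $5/6$. There is no counter-objection, since every coalition without the first player is worth $0$. So this allocation is outside the bargaining set, which contains the kernel.
\end{example}

\section{The classification of robust values}

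In this section, all games are strict capacities. We first show that aggregation determines a value on the $2$-player games. We then describe how two committees can overlap, and we deduce that there is no further constraint.

\subsection{The logarithmic value of a $2$-player game}
Let $\theta \in \R^N$ have non-zero entries of the same sign. The \emph{exponential game}
\[
E_\theta(S) = \frac{e^{\theta(S)} - 1}{e^{\theta(N)} - 1}
\]
is a strict capacity. If $\pi$ collapses a non-empty coalition $B$ to a player $i$, then \eqref{eq: composition} gives
\begin{equation}\label{eq: exponential}
E_\theta = E_{\pi_* \theta} \circ_i E_{\theta|_B}~.
\end{equation}
Strict additive capacities also decompose along every non-empty coalition, into additive factors.

\medskip

A $2$-player capacity is determined by the two marginal contributions of its first player,
\[
s = v(\{1\}) \qquad \text{and} \qquad t = 1 - v(\{2\})~.
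\]
It is additive if $s = t$. If it is strict and $s \neq t$, then it equals $E_\theta$ for exactly one $\theta$, namely
\[
\theta_1 = \log \frac{1-s}{1-t}~, \qquad \theta_2 = \log \frac{t}{s}~.
\]

\begin{definition}[Logarithmic value]
For a strict $2$-player capacity $v$, we set $\lambda(v) = v$ if $v$ is additive, and $\lambda(v) = \theta / (\theta_1 + \theta_2)$ if $v = E_\theta$.
\end{definition}

The share $\lambda_1(v)$ is the mean of $r$ over the interval between $s$ and $t$, for the measure $\mathrm{d}r / (r(1-r))$. Hence $\lambda$ is continuous and $\lambda(v) \in W(v)$.

\begin{proposition}\label{prop: logarithm}
A value $\phi$ on $\K^\circ$ that satisfies \textup{(A)} equals $\lambda$ on $2$-player games.
\end{proposition}

\begin{proof}
Fix $\Theta \in \R$. For a positive probability vector $p$, let $G_p$ be the game $E_{\Theta p}$ if $\Theta \neq 0$, and the additive game $p$ if $\Theta = 0$. For $0 < a < 1$, let $g(a)$ be the share of the first player in $G_{(a,1-a)}$.

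\medskip

Let $a, b > 0$ with $a + b < 1$. By \eqref{eq: exponential}, condition (A) applies to each pair of players in $G_{(a,b,1-a-b)}$. It shows that the first player receives $g(a)$, that the second receives $g(b)$, and that together they receive $g(a+b)$. So $g$ is additive. Since it is non-negative, it is non-decreasing, and hence linear. Anonymity gives $g(1/2) = 1/2$, so $g(a) = a$.
\end{proof}

\begin{corollary}
No semi-algebraic value on $\K^\circ$ satisfies \textup{(A)}.
\end{corollary}

\begin{proof}
On the curve $t = 2s/(1+s)$, we have $\lambda_1 = \log_2(1+s)$.
\end{proof}

\subsection{Overlapping committees}
Let $v \in \K^\circ(N)$ and let $B \subseteq N$ be non-empty. We denote by $v/B$ the merger that collapses $B$ to one player $i$, and by $v_B$ the restriction $v|_B$ divided by $v(B)$. Both are strict capacities.

\begin{definition}[Committee and prime game]
The coalition $B$ is a \emph{committee} of $v$ if $v = (v/B) \circ_i v_B$. It is \emph{proper} if $2 \leq |B| < |N|$. The game $v$ is \emph{prime} if $|N| \geq 3$ and it has no proper committee.
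\end{definition}

If $v = \alpha \circ_i \beta$ with $\beta \in \K(B)$, then necessarily $\alpha = v/B$ and $\beta = v_B$. For $S \subseteq N \setminus B$, call the function $T \mapsto v(S \cup T) - v(S)$ on $2^B$ the \emph{$B$-section over $S$}. By \eqref{eq: composition}, $B$ is a committee if and only if every $B$-section is a multiple of $v|_B$.

\medskip

The next lemma is of a classical kind \cite{BE65, Sha67, Gor68, Meg75}. We prove it in the form that we need.

\begin{lemma}\label{lemma: overlap}
Let $B$ and $D$ be committees of $v \in \K^\circ(N)$. Suppose that $X = B \setminus D$, $Y = B \cap D$ and $Z = D \setminus B$ are non-empty. Then $X$, $Y$, $Z$ and $B \cup D$ are committees. If $|N| = 3$, then $v$ is additive or exponential.
\end{lemma}

\begin{proof}
Since $B$ is a committee, the $Y$-section over any $S$ is a multiple of the $Y$-section over $S \cap X$. Since $D$ is a committee, the latter is a multiple of $v|_Y$. So $Y$ is a committee.

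\medskip

Now fix $S \subseteq N \setminus (B \cup D)$. For $U \subseteq D$, let $P_U$ be the $X$-section over $S \cup U$. Since $D$ is a committee,
\[
P_U = (1 - v_D(U)) P_\emptyset + v_D(U) P_D~.
\]
Since $B$ is a committee, $P_\emptyset$ and $P_Z$ are multiples of $v|_X$. As $v_D(Z) > 0$, the same holds for $P_D$, and then for every $P_U$. So $X$ is a committee, and so is $Z$ by symmetry.

\medskip

Let $g$ be the $(B \cup D)$-section over $S$. For $T \subseteq B$ and $U \subseteq Z$, we have
\[
g(T \cup U) = g(U) + \frac{v_B(T)}{v_B(Y)} \big( g(Y \cup U) - g(U) \big)~.
\]
Thus $g$ is obtained from $g|_D$ by a linear map that does not depend on $S$. Since $g|_D$ is a multiple of $v|_D$, the coalition $B \cup D$ is a committee.

\medskip

Finally, let $N = \{1,2,3\}$, $B = \{1,2\}$ and $D = \{2,3\}$, and write $m_T = \mu^v(T)$. The two committees give real numbers $c$ and $c'$ with
\[
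(m_{13}, m_{23}, m_{123}) = c \, (m_1, m_2, m_{12})~, \qquad (m_{12}, m_{13}, m_{123}) = c' (m_2, m_3, m_{23})~.
\]
Put $\kappa = m_{13}/(m_1 m_3)$. Then $c = \kappa m_3$ and $c' = \kappa m_1$, so $m_T = \kappa^{|T|-1} \prod_{i \in T} m_i$. If $\kappa = 0$, then $v$ is additive. Otherwise $1 + \kappa v(T) = \prod_{i \in T} (1 + \kappa m_i)$. Each factor is positive, because $m_j (1 + \kappa m_i) = \partial_j v(\{i\}) > 0$ for $j \neq i$. So $v = E_\theta$ with $\theta_i = \log(1 + \kappa m_i)$.
\end{proof}

\subsection{Morphisms from games to allocations}
For a value $\phi$, condition (D) reads
\begin{equation}\label{eq: morphism}
\phi(\alpha \circ_i \beta) = \phi(\alpha) \otimes_i \phi(\beta)~,
\end{equation}
and it implies (A). So the robust values on $\K^\circ$ are the morphisms of operads $\K^\circ \to \Delta$.

\begin{theorem}\label{thm: values}
\leavevmode
\begin{enumerate}
\item Every value on $\K^\circ$ that satisfies \textup{(A)} equals $\lambda$ on $2$-player games.
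\item Every anonymous choice of a point of $\Delta(N)$ for each prime game $v \in \K^\circ(N)$ extends to a unique robust value on $\K^\circ$.
\item There is a continuous robust value $\phi$ on $\K^\circ$ with $\phi(v) \in W(v)$ for all $v$. In particular, $\phi(v) \in C(v)$ when $v$ is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
The first point is Proposition \ref{prop: logarithm}. Together with \eqref{eq: morphism}, it gives the uniqueness in the second point.

\medskip

$\triangleright$ \emph{Existence of the extension.} We take $\phi = \lambda$ for two players. Let $n \geq 3$, and assume that $\phi$ is defined, anonymous and satisfies \eqref{eq: morphism} on games with fewer than $n$ players. For a game $v$ with $n$ players and a coalition $B$ with $2 \leq |B| < n$, set
\[
\phi^B(v) = \phi(v/B) \otimes_i \phi(v_B)~.
\]
It suffices to show that $\phi^B(v) = \phi^D(v)$ for any two distinct proper committees $B$ and $D$. This common vector then defines $\phi$ on the games that are not prime.

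\medskip

If $B \subset D$, then $B$ is a committee of $v_D$, so that $v = \alpha \circ_i (\gamma \circ_j \beta) = (\alpha \circ_i \gamma) \circ_j \beta$. By induction, both vectors equal $\phi(\alpha) \otimes_i (\phi(\gamma) \otimes_j \phi(\beta))$. If $B$ and $D$ are disjoint, then $D$ is a committee of $v/B$, so that $v = (\alpha \circ_j \gamma) \circ_i \beta = (\alpha \circ_i \beta) \circ_j \gamma$. Both vectors then equal $(\phi(\alpha) \otimes_j \phi(\gamma)) \otimes_i \phi(\beta)$.

\medskip

Otherwise, Lemma \ref{lemma: overlap} applies. Each of the committees $X$, $Y$, $Z$ and $B \cup D$ is nested with or disjoint from $B$, and likewise for $D$. If one of them is proper, we conclude by the previous cases. If none is, then $n = 3$ and $v$ is additive or exponential. Both vectors equal $v$ in the first case. By \eqref{eq: exponential}, both equal $\theta / \theta(N)$ in the second.

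\medskip

$\triangleright$ \emph{A continuous choice.} Assume in addition that $\phi$ is continuous and lies in the Weber set for fewer than $n$ players. The maps $\phi^B$ and
\[
\rho_B(v) = \| v - (v/B) \circ_i v_B \|_2
\]
are then continuous, and $\rho_B(v) = 0$ exactly when $B$ is a committee. For a prime game $v$, let $\phi(v)$ be the point of $W(v)$ nearest, in the Euclidean norm, to
\[
\psi(v) = \frac{\sum_B \rho_B(v)^{-1} \phi^B(v)}{\sum_B \rho_B(v)^{-1}}~,
\]
where the sums run over $2 \leq |B| < n$. This choice is anonymous. It is continuous on the open set of prime games, because $W(v)$ depends continuously on $v$.

\medskip

Let $v_0$ be a game that is not prime. By Proposition \ref{prop: examples}, $\phi(v_0) \in W(v_0)$. Let $v$ tend to $v_0$. If $B$ is a proper committee of $v_0$, then $\rho_B(v) \to 0$ and $\phi^B(v) \to \phi(v_0)$. For the other coalitions, $\rho_B(v)$ stays away from $0$. So $\phi(v) \to \phi(v_0)$ along the games that are not prime. Along the prime games we get $\psi(v) \to \phi(v_0)$, and the projection of $\psi(v)$ on $W(v)$ has the same limit.
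\end{proof}

\section{Solution concepts that are stable under mergers}

From now on, solution concepts are defined on all capacities. This section builds two tools. The first one amplifies a violation of a core inequality, and the second one reaches any prescribed point of the core. We use them here under arbitrary mergers, and again in Section \ref{section: concave}.

\subsection{Amplifying a violation}
A single game detects whether a robust solution concept is vacuous.

\begin{lemma}\label{lemma: dictator}
Let $\sigma$ be closed and robust. If $\sigma(d)$ contains a point other than $(1,0)$, then $\sigma$ is vacuous.
\end{lemma}

\begin{proof}
The games $d \circ_1 d$ and $d \circ_2 d$ are the same $3$-player dictator game. Apply (D) to the first decomposition and (A) to the second. This shows that the set of $b$ with $(b, 1-b) \in \sigma(d)$ is stable under products. It is closed and contains some $b < 1$, so $(0,1) \in \sigma(d)$.

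\medskip

Let $v, w \in \K(N)$, with $\sigma(v) \neq \emptyset$ and $y \in \sigma(w)$. Let $w'$ be a copy of $w$ on a disjoint copy $N'$ of $N$. By (D), the game $d[v,w']$ has a solution that pays $0$ on $N$ and $y$ on $N'$. This game is $S \mapsto v(S \cap N)$. So it is also $v[d, \dots, d]$, with committees $\{i, i'\}$. By (A), we get $y \in \sigma(v)$. Exchanging $v$ and $w$ concludes the proof.
\end{proof}

We encode a $2$-player capacity $v$ together with an allocation $x$ by the \emph{triple}
\[
(s,t,b) = \big( v(\{1\}), \; 1 - v(\{2\}), \; x_1 \big) \in [0,1]^3~.
\]
The game is a belief function exactly when $s \leq t$. The triple $(1,1,0)$ encodes the dictator game with the allocation $(0,1)$. Exchanging the two players acts by
\[
\iota(s,t,b) = (1-t, \, 1-s, \, 1-b)~.
\]

Let $(\alpha,x)$ and $(\beta,y)$ have triples $(s,t,b)$ and $(s',t',b')$. Form $(\alpha \circ_1 \beta, \, x \otimes_1 y)$, and merge the second player of $\beta$ with the second player of $\alpha$. By \eqref{eq: composition}, the remaining player is worth $ss'$ and the merged one is worth $(1-t) + t(1-t') = 1 - tt'$. So the result has the triple
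\begin{equation}\label{eq: product}
(ss', \, tt', \, bb')~.
\end{equation}

\begin{lemma}\label{lemma: rounding}
Let $\mathcal{T} \subseteq [0,1]^3$ be closed, and stable under $\iota$ and under coordinatewise products. Let $(s,t,b) \in \mathcal{T}$ and $\tau \in (0,1) \setminus \{s,t,b\}$. Replace the coordinates below $\tau$ by $0$ and those above $\tau$ by $1$. The resulting triple is in $\mathcal{T}$.
\end{lemma}

\begin{proof}
Take the $j$-th power, apply $\iota$, take the $k$-th power, and apply $\iota$ again. This applies the function $r \mapsto 1 - (1 - r^j)^k$ to each coordinate. Choose $k = \lceil \tau^{-j} \rceil$ and let $j \to \infty$. For $r < \tau$, the function is at most $k r^j$, which tends to $0$. For $r > \tau$, it is at least $1 - \exp(-(r/\tau)^j)$, which tends to $1$.
\end{proof}

\subsection{Reaching every point of the core}
The game $w$ below is the $m$-fold, supermodular form of the coupling in \cite[Theorems 3.1 and 3.3]{BGI25}. The additional fact we need is that its whole core concentrates on typical words.

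\begin{proposition}\label{prop: coupling}
Let $v \in \K(N)$, $x \in C(v)$ and $\eta > 0$. There are a balanced capacity $w$ and surjections $\pi_1, \dots, \pi_m$ from its player set to $N$, such that $\pi_{j*} w = v$ for all $j$ and
\[
\Big\| \frac{1}{m} \sum_{j=1}^m \pi_{j*} y - x \Big\|_\infty \leq \eta \qquad \text{for all } y \in C(w)~.
\]
If $v$ is convex, then so is $w$.
\end{proposition}

\begin{proof}
The players are the words $\omega \in \Omega = N^m$, and $\pi_j(\omega)$ is the $j$-th letter. Let $P$ be the product measure with factors $x$, and let $\E$ be the expectation over $\omega$ drawn from $P$. For $Y \subseteq \Omega$, let $Y_{j,\omega} \subseteq N$ be the set of letters that give a word of $Y$ when they are put in position $j$ of $\omega$. Set
\[
\widetilde{w}(Y) = P(Y) - \sum_{j=1}^m \E \big[ (x - v)(Y_{j,\omega}) \big]~, \qquad w(Y) = \max_{Y' \subseteq Y} \widetilde{w}(Y')~.
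\]
The function $x - v$ takes values in $[0,1]$ and vanishes on $\emptyset$ and on $N$. So $w$ is a capacity and $P \in C(w)$.

\medskip

Suppose that $v$ is convex, that is, supermodular. The map $Y \mapsto Y_{j,\omega}$ preserves unions and intersections, so $\widetilde{w}$ is supermodular. If $Y_1'$ and $Y_2'$ attain the maxima for $Y_1$ and $Y_2$, then
\[
w(Y_1) + w(Y_2) \leq \widetilde{w}(Y_1' \cup Y_2') + \widetilde{w}(Y_1' \cap Y_2') \leq w(Y_1 \cup Y_2) + w(Y_1 \cap Y_2)~.
\]
Hence $w$ is convex.

\medskip

We have $\E[x(Y_{j,\omega})] = P(Y)$. Keeping only the $j$-th term of the sum thus gives $\widetilde{w}(Y) \leq \E[v(Y_{j,\omega})]$. The right-hand side is monotone in $Y$, so it also bounds $w(Y)$. For $Y = \pi_j^{-1}(S)$, we have $Y_{j,\omega} = S$, and $Y_{k,\omega} \in \{\emptyset, N\}$ for $k \neq j$. Therefore $v(S) = \widetilde{w}(Y) \leq w(Y) \leq v(S)$, which proves $\pi_{j*} w = v$.

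\medskip

Let $\widehat{\omega} \in \Delta(N)$ be the vector of letter frequencies of $\omega$, and let $\Omega_r$ be the set of words with $\|\widehat{\omega} - x\|_\infty \leq r$. If $m \geq 4/\eta$, changing one letter of a word of $\Omega_{\eta/4}$ gives a word of $\Omega_{\eta/2}$. By Hoeffding's inequality,
\[
w(\Omega_{\eta/2}) \geq 1 - (m+1) P(\Omega \setminus \Omega_{\eta/4}) \geq 1 - 2 |N| (m+1) e^{-m \eta^2/8}~.
\]
For large $m$, every $y \in C(w)$ thus has mass at most $\eta/2$ outside $\Omega_{\eta/2}$. We conclude since $\frac{1}{m} \sum_j \pi_{j*} y = \sum_\omega y_\omega \widehat{\omega}$.
\end{proof}

\begin{remark}[Sensitivity of core selections]
The game $w$ is invariant under permutations of the $m$ positions. So, for any anonymous selection $\phi$ from the core of convex games, all the vectors $\pi_{j*} \phi(w)$ coincide, and they lie within $\eta$ of $x$. This applies to the Shapley value and to the nucleolus. Passing to a finer convex model of $v$ can therefore move their predictions arbitrarily close to any point of $C(v)$.
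\end{remark}

\subsection{The trichotomy}

\begin{theorem}\label{thm: trichotomy}
Let $\sigma$ be closed, robust and stable under mergers. Then at least one of the following holds:
\begin{enumerate}
\item $\sigma(v)$ is contained in the core for every $v$;
\item $\sigma(v)$ is contained in the anticore for every $v$;
\item $\sigma$ is vacuous.
\end{enumerate}
If $\sigma$ is not vacuous and is non-empty on all convex, respectively balanced, capacities, then the convex hull of $\sigma(v)$ is $C(v)$ for each of these games.
\end{theorem}

\begin{proof}
Let $\mathcal{T}$ be the set of triples of the $2$-player pairs $(v,x)$ with $x \in \sigma(v)$. By \eqref{eq: product}, it satisfies the hypotheses of Lemma \ref{lemma: rounding}. Suppose that (1) and (2) fail.

\medskip

Since (1) fails, some solution has $x(S) < v(S)$. Merging $S$ into one player and its complement into another gives a triple with $b < s$. By Lemma \ref{lemma: rounding}, $\mathcal{T}$ contains $(1,1,0)$ or $(1,0,0)$. Since (2) fails, $\mathcal{T}$ likewise contains $(0,0,1)$ or $(0,1,1)$. Now
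\[
\iota(1,0,0) \cdot (0,1,1) = (0,0,1) \qquad \text{and} \qquad \iota(0,0,1) = (1,1,0)~.
\]
So $(1,1,0) \in \mathcal{T}$ in all cases, and $\sigma$ is vacuous by Lemma \ref{lemma: dictator}.

\medskip

For the last statement, the anticore of $u$ is empty, so (1) holds. Let $x \in C(v)$. Take $w$ as in Proposition \ref{prop: coupling}, and take $y \in \sigma(w) \subseteq C(w)$. The vectors $\pi_{j*} y$ lie in $\sigma(v)$, and their average is within $\eta$ of $x$. The convex hull of $\sigma(v)$ is compact, so it contains $x$.
\end{proof}

\section{Concave robust solution concepts}\label{section: concave}

We return to Shapley's setting, in which only committees may be aggregated. We show that concavity provides enough mergers to apply the tools of the previous section, and we deduce the main theorem. We end by checking that concavity, (A) and (D) are all needed.

\subsection{Belief functions}

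\begin{lemma}\label{lemma: belief}
Let $\sigma$ be closed, concave and robust, with $\sigma(u) \neq \emptyset$. Then $\sigma(u_N) = \Delta(N)$ for every $N$. If moreover $(1,0) \in \sigma(d)$, then:
\begin{enumerate}
\item a solution remains a solution when null players are added and are paid $0$;
\item $C(v) \subseteq \sigma(v)$ for every belief function $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\sigma(u_N)$ is non-empty, by (D) if $|N| \geq 2$ and by (A) if $|N| = 1$. It is convex and symmetric, so it contains the equal division. The composite $u_N[(u_{B_i})_{i \in N}]$ is the unanimity game of $\bigcup_i B_i$. By (A), $\sigma(u_N)$ thus contains the allocation proportional to $(|B_i|)_{i \in N}$. These allocations are dense in $\Delta(N)$.

\medskip

Point (1) is condition (D) for $v \circ_i d$. A belief function is convex, so its core is its Weber set. Marginal vectors are linear in the game, so every point of $C(v)$ can be written $\sum_T \mu^v(T) x^T$ with $x^T \in \Delta(T)$. Point (2) now follows from (1) and concavity.
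\end{proof}

\subsection{From committees to arbitrary groups}

\begin{theorem}\label{thm: mergers}
Let $\sigma$ be closed, concave and robust, with $(1,0) \in \sigma(d)$ and $\sigma(u) \neq \emptyset$. Let $w \in \K(N)$, let $\pi: N \to A$ be a surjection, and let $\alpha = \pi_* w$. Then $\pi_* \sigma(w) \subseteq \sigma(\alpha)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\alpha$ is a belief function;
\item[(b)] $\alpha$ is convex, and $\sigma$ is non-empty on all convex capacities;
\item[(c)] $\sigma$ is non-empty on all balanced capacities.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y \in \sigma(w)$ and $n = |N|$. We may assume $n \geq 2$. Set $\kappa = |A|$, $2$ or $1$ in the cases (a), (b) and (c) respectively. Then
\[
\partial_T f_\alpha \geq 0 \quad \text{on } [0,1]^A \qquad \text{whenever } 1 \leq |T| \leq \kappa~.
\]
We will build a game $V$ with a solution that aggregates to $\pi_* y$. We will then build a small game $Z$ such that $V + Z$ is, up to a scalar, a composite with quotient close to $\alpha$. Fix $\varepsilon > 0$.

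\medskip

$\triangleright$ \emph{Step 1: two polynomials.} To each $a \in A$ we attach a group of variables $r_{a,0}, \dots, r_{a,n}$, and we write $h_a = r_{a,0}$. For $U \subseteq N$, let $k_a(U) = |U \cap \pi^{-1}(a)|$. Define
\[
\Psi = \sum_{\emptyset \neq U \subseteq N} \mu^w(U) \prod_{a \in \pi(U)} \big( h_a + r_{a, k_a(U)} \big)~.
\]
Let $q(h) = \prod_a (1 + h_a) - 1$ and $g = f_\alpha + \varepsilon q$. For a constant $L \geq 1$ chosen below, define
\[
\Phi = g \Big( \big( h_a + L \textstyle\sum_{k=1}^n r_{a,k} \big)_{a \in A} \Big) - \Psi~.
\]
Both polynomials are affine in each group of variables, and they vanish at $0$. Let $Q_\delta$ be the box given by $0 \leq h_a \leq 1$, and $0 \leq r_{a,k} \leq \delta$ for $k \geq 1$. Since $\mu^\alpha(T) = \sum_{\pi(U) = T} \mu^w(U)$, we have
\[
\Psi = f_\alpha(h) \quad \text{and} \quad \Phi = \varepsilon q(h) \qquad \text{on } Q_0~.
\]

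Let $T \subseteq A$ with $1 \leq |T| \leq \kappa$. Differentiate $\Phi$ with respect to one variable from each group $a \in T$, and evaluate on $Q_0$. If all the chosen variables are $h_a$'s, the result is $\varepsilon \, \partial_T q \geq \varepsilon$. If $j \geq 1$ of them are not, the result is at least
\[
L^j \partial_T g(h) - c \geq L \varepsilon - c~,
\]
where $c$ bounds the absolute values of all derivatives of $\Psi$ on $Q_0$. We take $L = 1 + c/\varepsilon$, so that all these derivatives are at least $\varepsilon$ on $Q_0$. By compactness and continuity, the following holds for all small enough $\delta \geq 0$.
\begin{enumerate}
\item[(i)] On $Q_\delta$, every derivative of $\Phi$ with respect to between $1$ and $\kappa$ variables from distinct groups is positive.
\item[(ii)] Let $\Phi_\delta(p)$ be obtained from $\Phi$ by setting $h_a = (1 - \delta) p_a$, and $r_{a,k} = \delta p_a$ for $k \geq 1$. Then $\Phi_\delta(p) = \sum_{\emptyset \neq T \subseteq A} c_T \prod_{a \in T} p_a$ with all $c_T > 0$.
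\end{enumerate}
For (ii), note that every $c_T$ equals $\varepsilon$ when $\delta = 0$.

\medskip

$\triangleright$ \emph{Step 2: a random refinement.} We use a F{\o}lner set for the multiplication of integers. For $J > n$, let $F$ be the set of positive integers whose prime factors are at most $n$ and have exponents less than $J$. Set
\[
F_0 = \bigcap_{k=1}^n kF \qquad \text{and} \qquad \delta = 1 - \frac{|F_0|}{|F|}~.
\]
An element of $F$ lies in $F_0$ as soon as every prime up to $n$ has exponent at least $n$ in it. So $\delta \leq 1 - (1 - n/J)^n$. We take $J$ large enough for (i) and (ii) to hold.

\medskip

Let $(B_a)_{a \in A}$ be disjoint sets of size $n \max F$, let $B$ be their union, and let $\varpi: B \to A$ collapse each $B_a$ to $a$. Let $\overline{u}_{a,\ell}$ be the average of the games $u_T$ over the subsets $T \subseteq B_a$ of size $\ell$. Define games on $B$ by
\[
R_{a,0} = \frac{1}{|F|} \sum_{\ell \in F_0} \overline{u}_{a,\ell}~, \qquad R_{a,k} = \frac{1}{|F|} \sum_{\ell \in kF \setminus F_0} \overline{u}_{a,\ell} \quad (1 \leq k \leq n)~.
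\]
They depend only on the players of $B_a$, and all their derivatives $\partial_K$ are non-negative. Their total worths are $1 - \delta$ for $k = 0$ and $\delta$ for $k \geq 1$. So the point $R(S) = (R_{a,k}(S))_{a,k}$ lies in $Q_\delta$ for all $S \subseteq B$.

\medskip

Independently for each $a$, draw $m_a$ uniformly from $F$. Then draw uniformly a family of disjoint subsets $T_i \subseteq B_a$ of size $m_a$, indexed by $i \in \pi^{-1}(a)$. Consider the composite $w[(u_{T_i})_{i \in N}]$, with the other members of $B$ as null players. It equals
\[
\sum_{\emptyset \neq U \subseteq N} \mu^w(U) \prod_{i \in U} u_{T_i}~.
\]
By (D) and Lemma \ref{lemma: belief}, it has a solution whose image under $\varpi_*$ is $\pi_* y$.

\medskip

Let $V$ be the expectation of this game. By concavity, there is $y' \in \sigma(V)$ with $\varpi_* y' = \pi_* y$. Given $m_a$, a union of $k \geq 1$ of the sets $T_i \subseteq B_a$ is a uniform subset of size $k m_a$. Its unanimity game therefore has expectation $R_{a,0} + R_{a,k}$. The blocks are independent, so
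\[
V(S) = \Psi(R(S))~.
\]

\medskip

$\triangleright$ \emph{Step 3: the correction.} Define $Z(S) = \Phi(R(S))$ and $\zeta = Z(B)$. By (i), $Z$ is monotone and $\zeta > 0$, so $Z/\zeta$ is a capacity. We claim that $\sigma(Z/\zeta) \neq \emptyset$.

\medskip

Let $K \subseteq B$ be non-empty, and let $T = \varpi(K)$. Since $\Phi$ is affine in each group, for $S \subseteq B \setminus K$ we have
\[
\partial_K Z(S) = \sum_{(k_a) \in \{0, \dots, n\}^T} \frac{\partial^{|T|} \Phi}{\prod_{a \in T} \partial r_{a,k_a}} \big(R(S)\big) \; \prod_{a \in T} \partial_{K \cap B_a} R_{a,k_a}(S)~.
\]
By (i), this is non-negative whenever $|T| \leq \kappa$. In case (a), $Z/\zeta$ is thus a belief function, and the claim follows from Lemma \ref{lemma: belief}. In case (b), it is convex, and the claim holds by assumption.

\medskip

In case (c), we must show that $Z$ is balanced. For $S \subseteq B$, let $p_a = |S \cap B_a| / |B_a|$. Then $\overline{u}_{a,\ell}(S) \leq p_a$, so $R_{a,0}(S) \leq (1-\delta) p_a$, and $R_{a,k}(S) \leq \delta p_a$ for $k \geq 1$. By (i) and (ii),
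\[
Z(S) \leq \Phi_\delta(p) \leq \sum_{\emptyset \neq T \subseteq A} \frac{c_T}{|T|} \sum_{a \in T} p_a~.
\]
The right-hand side is additive in $S$, and equality holds for $S = B$. So it is a point of the core of $Z$, and the claim is proved.

\medskip

$\triangleright$ \emph{Step 4: aggregation.} Pick $z \in \sigma(Z/\zeta)$. By concavity,
\[
\frac{y' + \zeta z}{1 + \zeta} \in \sigma(\gamma)~, \qquad \text{where} \quad \gamma = \frac{V + Z}{1 + \zeta} \in \K(B)~.
\]
Set $\rho = 1 - \delta + nL\delta$, and consider the capacities $\beta_a = \rho^{-1} \big( R_{a,0} + L \sum_{k \geq 1} R_{a,k} \big)$ on $B_a$. By the definition of $\Phi$,
\[
(V + Z)(S) = g \big( (\rho \, \beta_a(S \cap B_a))_{a \in A} \big)~, \qquad 1 + \zeta = g(\rho, \dots, \rho)~.
\]
Hence $\gamma = \alpha'[(\beta_a)_{a \in A}]$, where $\alpha'$ is the game with multilinear extension $g(\rho h)/(1 + \zeta)$. This game is a capacity, because it equals $\varpi_* \gamma$. Condition (A) now gives
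\[
\frac{\pi_* y + \zeta \, \varpi_* z}{1 + \zeta} \in \sigma(\alpha')~.
\]
Let $\varepsilon \to 0$. For each $\varepsilon$, choose $J$ so large that $L \delta \leq \varepsilon$; this is possible since $L$ does not depend on $J$. Then $\rho \to 1$, $\zeta \to 0$ and $\alpha' \to \alpha$, while $\varpi_* z$ stays in $\Delta(A)$. Since $\sigma$ is closed, we obtain $\pi_* y \in \sigma(\alpha)$.
\end{proof}

\subsection{The characterization of the core}

\begin{theorem}\label{thm: main}
Let $\sigma$ be a closed, concave and robust solution concept on $\K$, with $\sigma(d) \neq \emptyset$ and $\sigma(u) \neq \emptyset$. Then either $\sigma(v) \in \{\emptyset, \Delta(N)\}$ for all $N$ and all $v \in \K(N)$, or $\sigma(v) \subseteq C(v)$ for all $v$. In the second case:
\begin{enumerate}
\item $\sigma(v) = C(v)$ for every belief function $v$;
\item if $\sigma$ is non-empty on all convex capacities, then $\sigma(v) = C(v)$ for every convex $v$;
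\item if $\sigma$ is non-empty on all balanced capacities, then $\sigma(v) = C(v)$ for every $v$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lemma: belief}, $\sigma(u_N) = \Delta(N)$. So the first alternative holds if $\sigma$ is vacuous. Assume that it is not vacuous. Then $\sigma(d) = \{(1,0)\}$ by Lemma \ref{lemma: dictator}, and Theorem \ref{thm: mergers} applies.

\medskip

Let $\mathcal{T}$ be the set of triples of the pairs $(v,x)$, where $v$ is a $2$-player belief function and $x \in \sigma(v)$. It is closed and stable under $\iota$. Products preserve the inequality $s \leq t$, so the merger that yields \eqref{eq: product} falls under case (a) of Theorem \ref{thm: mergers}. Hence $\mathcal{T}$ is stable under products.

\medskip

Suppose that $x \in \sigma(v)$ and $x(S) < v(S)$ for some $v \in \K(N)$. Then $S \neq \emptyset, N$. Pick $j \notin S$. By concavity, $(x + e_j)/2$ is a solution of $(v + u_N)/2$. Merging $S$ into one player and $N \setminus S$ into another gives the triple
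\[
s = \frac{v(S)}{2}~, \qquad t = 1 - \frac{v(N \setminus S)}{2}~, \qquad b = \frac{x(S)}{2}~.
\]
We have $b < s \leq t$, so this triple is in $\mathcal{T}$, again by case (a). By Lemma \ref{lemma: rounding}, $(1,1,0) \in \mathcal{T}$. This contradicts $\sigma(d) = \{(1,0)\}$. Therefore $\sigma(v) \subseteq C(v)$ for all $v$.

\medskip

Point (1) now follows from Lemma \ref{lemma: belief}. For (2) and (3), let $x \in C(v)$ and $\eta > 0$, and take $w$ as in Proposition \ref{prop: coupling}. By assumption there is some $y \in \sigma(w)$, and $y \in C(w)$. By case (b) or (c) of Theorem \ref{thm: mergers}, each $\pi_{j*} y$ lies in $\sigma(v)$. So does their average, which is within $\eta$ of $x$. Since $\sigma(v)$ is closed, it contains $x$.
\end{proof}

\begin{corollary}
The only closed, concave and robust solution concept that is non-empty on all capacities is $\sigma(v) = \Delta(N)$.
\end{corollary}

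\begin{proof}
Some capacities have an empty core, so the first alternative of Theorem \ref{thm: main} holds.
\end{proof}

For superadditive solutions, the restrictions to monotone games and to non-negative payoffs can be removed.

\begin{corollary}\label{cor: all games}
Let $\sigma$ assign anonymously to every game $v$ a set of vectors $x$ with $x(N) = v(N)$. Suppose that:
\begin{enumerate}
\item for each $N$, the graph of $\sigma$ is a closed convex cone;
\item $\sigma(a) = \{a\}$ for every additive game $a$, and $\sigma(u) \neq \emptyset$;
\item \textup{(A)} and \textup{(D)} hold when the games are capacities and the payoffs are non-negative.
\end{enumerate}
Then $\sigma(v) \subseteq C(v)$ for every game $v$. If $\sigma$ is non-empty on all balanced games, then $\sigma$ is the core.
\end{corollary}

\begin{proof}
On capacities, set $\sigma'(v) = \sigma(v) \cap \Delta(N)$. This solution concept is closed, concave and robust, and $\sigma'(d) = \{(1,0)\}$. The set $\sigma(u)$ is non-empty, convex and symmetric, so it contains $(\frac12, \frac12)$. By Theorem \ref{thm: main}, $\sigma'$ is contained in the core.

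\medskip

Let $v$ be a game and let $x(N) = v(N)$. Take an additive game $a$ with large entries, and set $c = v(N) + a(N)$. Then $v' = (v+a)/c$ is a capacity and $x' = (x+a)/c$ lies in $\Delta(N)$. By (1) and (2), $x \in \sigma(v)$ if and only if $x' \in \sigma'(v')$. Also, $x \in C(v)$ if and only if $x' \in C(v')$. Hence $\sigma$ is contained in the core, and in particular $\sigma' = \sigma$ on capacities. The last statement follows from point (3) of Theorem \ref{thm: main}.
\end{proof}

\subsection{The role of the hypotheses}
Each of the following solution concepts is closed, is non-empty on $d$ and $u$, and satisfies neither alternative of Theorem \ref{thm: main}.

\begin{example}[Without concavity]
The Weber set satisfies (A) and (D), by Proposition \ref{prop: examples}.
\end{example}

\begin{example}[Without disaggregation]
The solution concept
\[
\sigma(v) = \{ x \in \Delta(N) \mid x(S) \geq v(S) - 1/2 \text{ for all } S \}
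\]
is concave and stable under mergers.
\end{example}

\begin{example}[Without aggregation]
Take as graph the convex hull of the pairs $(v, e_j)$, where $v$ is a capacity with values in $\{0,1\}$ and $j$ is not a null player of $v$. These pairs are stable under composition, and composition is affine in each argument, so (D) holds. Every capacity is an average of capacities with values in $\{0,1\}$, so this concave solution concept is never empty. Its only solution of $d$ is $(1,0)$.
\end{example}

\end{document}
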